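# On Well-Conditioned Schur Forms for Matrix Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monic complex matrix polynomial of order $n$ and degree $d$ can be made triangular by a similarity that preserves its companion structure. We study the smallest condition number of such a similarity. Suppose that the companion matrix has norm at most $2$ and that no open disc of radius $\delta$ contains more than $n-s$ eigenvalues. For fixed $d$ and $\delta$, we prove that the condition number $\exp(O(n/(s+1)))$ can always be attained. For $\delta\le 1/(4d)$, the order of this exponent is sharp in the worst case. When $s$ is proportional to $n$, the bound is thus independent of both the dimension and the conditioning of the eigenvectors, and an explicit pivoting rule attains a quasi-polynomial bound. Without any spectral assumption, every normalized monic polynomial lies within $\varepsilon$ of one whose bound depends only on $d$ and $\varepsilon$.

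**AMS subject classifications:** 65F35, 65F15, 15A21

**Key words:** deflation, matrix polynomials, Schur form, structure-preserving transformation, condition number.

## 1 Introduction

Consider a monic matrix polynomial of degree $d\ge2$ and its companion matrix,

$$P(\lambda)=\lambda^dI+\sum_{l=0}^{d-1}\lambda^lP_l,\qquad C_P=\begin{bmatrix}0&I&&\\&\ddots&\ddots&\\&&0&I\\-P_0&\cdots&\cdots&-P_{d-1}\end{bmatrix},$$

where $P_l\in\mathbb C^{n\times n}$. If $C_P$ is similar to $C_T$ with $T(\lambda)$ upper triangular, then the eigenvalue problem is completely deflated into $n$ scalar equations of degree $d$. The best conditioning of this reduction is

$$\kappa_\triangle(P)=\inf\{\kappa_2(S):\ SC_PS^{-1}=C_T,\ T\text{ monic and upper triangular}\}.$$

In degree one this number is $1$, by Schur's theorem. We ask what remains of that fact in higher degree.

Tisseur, Garvey and Munro [13] deflated quadratic matrix polynomials by structure-preserving transformations and asked how to minimize their condition numbers. Liang [8] treated this question for one deflation step of a symmetric quadratic, within their family of transformations. Such a step produces a direct sum. When the two parts have disjoint spectra, its condition number is at least the norm of a spectral projector, so a bound independent of the eigenvectors calls for triangular forms.

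These forms always exist, by the work of Gohberg, Lancaster and Rodman [6], Tisseur and Zaballa [14], and Taslaman, Tisseur and Zaballa [12]; see [1] for other fields. The closest earlier work is by Nakatsukasa, Taslaman, Tisseur and Zaballa [10], who construct the similarity as a block Krylov matrix from a Schur form of a linearization. Even for separated eigenvalues, the direct estimate for such a matrix is exponential in $n$, and we know of no better general bound.

For $0<\delta\le1$ and an integer $0\le s<n$, call $P$ **$(\delta,s)$-spread** if $\|C_P\|\le2$ and every open disc of radius $\delta$ contains at most $n-s$ eigenvalues of $P$, counted with algebraic multiplicity. The norm condition can be met by scaling $\lambda$. Multiple and defective eigenvalues are allowed.

**Theorem 1.1.** *There is a constant $c$, depending only on $d$, such that the following hold.*

*(a) Every $(\delta,s)$-spread $P$ satisfies*
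$$\log\kappa_\triangle(P)\le\Big(\frac2\delta\Big)^{c}\frac{n}{s+1}.$$

*(b) For every such $P$, the pivoting construction of Section 5 gives a triangularizing $S$ with*
$$\log\kappa_2(S)\le c\log(s+2)\Big(\frac n{s+1}\log\frac2\delta+\log(s+2)\Big).$$

*(c) If $\delta\le1/(4d)$ and $1\le s\le n/2$, then some $(\delta,s)$-spread $P$ satisfies*
$$\kappa_\triangle(P)\ge\tfrac14(2d\delta)^{-(d-1)(n-s)/(s+1)}.$$

The example for $s=1$ also serves for $s=0$. Hence, for fixed $d$ and $\delta\le1/(4d)$, the worst case stays bounded exactly when $n/(s+1)$ does, and it is $\exp(\Theta(n/(s+1)))$ as this ratio grows.

**Corollary 1.2.** *For $0<\varepsilon\le1/2$ there is a constant $C(d,\varepsilon)$, independent of $n$, with the following property. If $\|[P_0\ \cdots\ P_{d-1}]\|\le1$, then some constant diagonal matrix $E$ with $\|E\|\le\varepsilon$ gives $\kappa_\triangle(P+E)\le C(d,\varepsilon)$.*

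For comparison, the regularization theorem of [3] diagonalizes a matrix after an unstructured perturbation, with a condition number polynomial in the dimension.

For $d=2$ our bounds carry over to structure-preserving transformations in the sense of [13], taken over $\mathbb C$. With $B_P=\left[\begin{smallmatrix}P_1&I\\I&0\end{smallmatrix}\right]$, the Lancaster pencil $L_P=B_P(\lambda I-C_P)$ satisfies $(B_TSB_P^{-1})L_PS^{-1}=L_T$. If $\|C_P\|\le 2$, both factors have condition number at most $81\kappa_2(S)^3$.

Section 2 parameterizes the transformations by chains of row vectors. Section 3 shows that it suffices to find a well-conditioned rectangular Krylov matrix. Section 4 proves the main tool, a dimension-free result on triangular matrices. The upper bounds and the corollary follow in Section 5, and the lower bound in Section 6. Section 7 gives concluding remarks.

**Notation.** All norms are Euclidean or spectral, $X^*$ is the conjugate transpose, and $\preceq$ is the positive semidefinite order. We write $V\ominus F=V\cap F^\perp$ and $\Delta=2/\delta\ge2$. The letter $c$ denotes a positive constant that depends only on $d$ and may change between occurrences.

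## 2 Parameterize the transformation

Let $P$ be $(\delta,s)$-spread. We begin by ordering its eigenvalues. Put
$$q=\Big\lfloor\frac1d\min\Big\{s,\frac n{d+1}\Big\}\Big\rfloor,\qquad m=n-dq.$$
Join two eigenvalues when their distance is less than $\delta$. This graph has maximum degree at most $n-s-1<m$.

By the Hajnal–Szemerédi theorem, a graph of maximum degree less than $m$ splits into $m$ independent sets whose sizes differ by at most one; see [7] for a polynomial-time algorithm. Since $dn=dm+d^2q$ and $d^2q\le m$, we obtain $d^2q$ *large* classes of size $d+1$. The remaining *small* classes have size $d$. Within each class, eigenvalues are at least $\delta$ apart.

If $q\ge1$, arrange the classes in $q$ consecutive *segments*. Each segment starts with a *window* of $d^2$ large classes and continues with small classes, distributed as evenly as possible. A segment then has at most $\lceil m/q\rceil\le n/q$ classes, and
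$$q\le s,\qquad n/q\le cn/(s+1).\tag{2.1}$$

Between two classes, the relation of being closer than $\delta/2$ is a partial matching. Order the successive classes of a window so that matched eigenvalues in adjacent classes occupy the same place within their classes. Then

$$\text{eigenvalues in a window whose positions differ by }1,\dots,d\text{ are at least }\delta/2\text{ apart.}\tag{2.2}$$

Let $A$ be an upper triangular Schur form of $C_P$ in this order. If $q=0$, use any order of the classes.

Given a partition of the positions into consecutive nonempty blocks of sizes $d_i\le d+1$, a *generator* for block $i$ is a row $x_i$ that vanishes to the left of that block. The rows
$$x_iA^l,\qquad 0\le l<d_i,$$
form a block upper triangular matrix $O$. If $O$ is invertible, we call it a *chain basis*, of *cost* $\max\{\|O\|,\|O^{-1}\|\}$. If $X$ has rows $x_i$, then $\|O\|\le2^{d+1}\|X\|$.

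**Lemma 2.1.** *A chain basis of cost $K$ with all $d_i=d$ gives a triangularizing similarity of condition number at most $K^2$.*

*Proof.* The row $x_iA^d$ vanishes to the left of block $i$, so it is a combination of the rows of $O$ in blocks $i,\dots,n$. Thus $XA^d=-\sum_lT_lXA^l$ with upper triangular $T_l$. The matrix $S$ obtained by stacking $X,XA,\dots,XA^{d-1}$ is a row permutation of $O$, and $SA=C_TS$. □

Now take the classes as blocks. The left eigenvectors of a diagonal block $A_{ii}$ form a unit triangular matrix. By substitution, this matrix and its inverse have norms at most $\Delta^c$. The Krylov matrix generated by the sum of these eigenvectors is their product with a Vandermonde matrix. Normalize this sum and extend it by zeros to a unit row $x_i^0$. These generators give a *reference basis* $M$ with
$$\|M\|\le2^{d+1},\qquad\|M_{ii}^{-1}\|\le\Delta^c.\tag{2.3}$$

Hence $|\det M|\ge\Delta^{-cn}$ and $\kappa_2(M)\le\Delta^{cn}$. If $q=0$, all blocks have size $d$ and $s+1\le d(d+1)$, so Theorem 1.1(a) and (b) follow. In proving the upper bounds we therefore assume $q\ge1$.

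## 3 Relax the problem

Call the first block of each window *spare*, and all other blocks *ordinary*. Choose generators only for the ordinary blocks, and let $R$ be the rectangular matrix of their chains. Its *section* $R_{(k)}$ consists of the rows and columns belonging to the first $k$ blocks. The relaxed problem is to achieve, for some $K\ge\Delta$,
$$\|R\|\le K,\qquad\|\xi^*R_{(k)}\|\ge K^{-1}\|\xi\|\quad\text{for all }k,\xi.\tag{3.1}$$

**Lemma 3.1.** *If (3.1) holds, then the partition obtained by splitting each spare block into single positions has a chain basis of cost at most $K^c$.*

*Proof.* Extended by zeros, the kernels of the sections form an increasing chain. Their dimensions count the spare positions. Thus $\ker R$ has an orthonormal basis matrix $Y$ that is block upper triangular, with columns indexed by the spare positions.

There is also a block upper triangular right inverse $W_0$ of $R$: take its columns for block $k$ from the pseudoinverse $R_{(k)}^+$. If $u$ is supported in the first $k$ blocks, then $W_0u-R_{(k)}^+u\in\ker R_{(k)}$. The components of $Y^*W_0u$ beyond block $k$ therefore have norm at most $K\|u\|$.

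Arveson's distance formula [2] says that the distance of a block matrix from the block upper triangular matrices is the largest norm of its corners with rows beyond block $k$ and columns up to block $k$. In finite dimensions a nearest matrix is obtained by successive Parrott completions [11]. Hence some block upper triangular $\Theta$ satisfies $\|Y^*W_0+\Theta\|\le K$, and
$$W=W_0+Y\Theta=R^++Y(Y^*W_0+\Theta)$$
is a block upper triangular right inverse of norm at most $2K$.

Put $Z=Y^*(I-WR)$. The matrix $I-WR$ maps the first $k$ blocks into $\ker R_{(k)}$, so $Z$ is block upper triangular. Moreover,
$$\begin{bmatrix}R\\Z\end{bmatrix}\begin{bmatrix}W&Y\end{bmatrix}=I.$$
A unitary row transformation in each spare block makes the corresponding diagonal block of $Z$ upper triangular. The rows of $Z$ are then the missing generators. □

Next we equalize the block sizes. Moving factors along the diagonal is the method of the existence proofs in [6, 12, 1]. The following version makes many moves at once and controls their cost.

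**Lemma 3.2.** *Let $O$ be a chain basis of cost at most $K$, where $K\ge\Delta$, and take disjoint pairs of adjacent blocks. Suppose that in each pair the first block is smaller than the second, and that the first eigenvalue $\lambda$ of the second block is at least $\delta/2$ away from the eigenvalues of the first. Then the partition obtained by moving each such $\lambda$ to the preceding block has a chain basis of cost at most $K^c$.*

*Proof.* Consider a pair with sizes $\alpha<\beta$ and generators $x,y$, and let $t$ be the position of $\lambda$. The diagonal block of $O$ belonging to $y$ has first column $y_t(1,\lambda,\dots,\lambda^{\beta-1})^{\mathrm T}$, and its inverse has norm at most $K$. Thus $|y_t|\ge K^{-c}$.

By the separation assumption, there is a row $f$, supported on the first block, such that $\|f\|\le K^c$ and $f(A-\lambda I)-x$ vanishes on that block. Choose $\gamma$, with $|\gamma|\le K^c$, so that
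$$z=f(A-\lambda I)-x-\gamma y$$
also vanishes at $t$. For $0<\epsilon\le1$, the rows
$$x'=y+\epsilon f,\qquad y'=y(A-\lambda I)+\epsilon z$$
are generators for the new blocks, of sizes $\alpha+1$ and $\beta-1$. They satisfy
$$x'(A-\lambda I)-y'=\epsilon(x+\gamma y).\tag{3.2}$$

Do this in every pair, and let $O'$ be the resulting matrix of chains. The rows $f$ have disjoint supports. Hence the matrices formed by all the $f$ and by all the $z$ have norms at most $K^c$, and so does $O'$.

Define $O_\epsilon$ by using instead, in each pair, the rows
$$(x+\gamma y)A^l\ \ (0\le l<\alpha),\qquad x',\qquad y'A^l\ \ (0\le l<\beta-1).$$
Since $\alpha\le\beta-1$, equation (3.2) gives $O_\epsilon=D'O'$, where $D'$ is block diagonal and $\|D'\|\le c/\epsilon$.

At $\epsilon=0$ we have $O_0=DO$, where $D$ is block diagonal and $\|D^{-1}\|\le K^c$. Also $\|O_\epsilon-O_0\|\le\epsilon K^c$. Taking $\epsilon$ to be a sufficiently large fixed power of $1/K$ gives $\|O_\epsilon^{-1}\|\le K^c$. Therefore $\|O'^{-1}\|=\|O_\epsilon^{-1}D'\|\le K^c$. □

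**Proposition 3.3.** *Condition (3.1) yields a triangularizing similarity of condition number at most $K^c$.*

*Proof.* After Lemma 3.1, each window has $d+1$ blocks of size $1$ followed by $d^2-1$ blocks of size $d+1$. Their average size is $d$. Within a window, the deficits $\phi_i=di-(d_1+\dots+d_i)$ are nonnegative and vanish at both ends.

If some deficit is positive, take the first $i$ at which $\phi_i$ is maximal. Then $d_i<d\le d_{i+1}$. By (2.2), Lemma 3.2 applies to blocks $i,i+1$ in all windows simultaneously. It lowers $\phi_i$ by one and leaves the other deficits unchanged. After a number of steps depending only on $d$, all blocks have size $d$, and Lemma 2.1 applies. □

The task is thus reduced to (3.1), in which the columns of the spare blocks are at our disposal.

## 4 Control a triangular matrix

A triangular contraction can have an exponentially large inverse even when its diagonal is bounded below. We show that a few extra columns, added at a fixed rate, make all its leading sections uniformly surjective.

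Let $G$ be block upper triangular with square diagonal blocks. Let $V_t$ be the coordinate subspace of the first $t$ blocks, with $V_0=0$, and let $G_t$ be the corresponding leading section. An *$\eta$-control* for $G$ is a matrix $B=[b_1,b_2,\dots]$ with one column per block such that $\|B\|\le1$, $b_t\in V_t$, and
$$\|G_t^*\xi\|+\|B_t^*\xi\|\ge\eta\|\xi\|\quad\text{for all }t\text{ and }\xi\in V_t,$$
where $B_t=[b_1,\dots,b_t]$.

**Lemma 4.1.** *Suppose that $G$ has an even number of blocks, $\|G\|\le1$, and $|\det G_{tt}|\ge e^{-h}$ for all $t$, where $h\ge1$. If $G$ has an $\eta$-control with $\eta\le1$, then after its blocks are merged in consecutive pairs it has an $(e^{-3100h}\eta/3)$-control.*

*Proof.* Put $\theta_j=e^{-100jh}$ and $\theta=\theta_{31}$. We construct increasing subspaces $F_t\subset V_t$ such that
$$\|G_t^*\xi\|\ge\theta\|B_t^*\xi\|\qquad(\xi\in V_t\ominus F_t).\tag{4.1}$$
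A vector added at step $t$ will lie in some $V_r$ with $r\le t$. We regard it as a *job* that can be assigned to any time in $[r,t]$. The aim is to assign all jobs to distinct even times.

*Choice of a threshold.* Start with $F_0=0$. At step $t$, define for $0\le a\le t$
$$W_a=V_t\ominus(F_{t-1}+V_a),\qquad\mu(a)=\inf\{\|G_t^*\xi\|:\xi\in W_a,\ \|B_t^*\xi\|=1\}.$$
The function $\mu$ is nondecreasing, and $\mu(t)=\infty$. The smallest singular value of a contraction is at least the modulus of its determinant, so
$$\mu(a)\ge e^{-h(t-a)}.\tag{4.2}$$

Given $j\in\{1,\dots,30\}$, call $a$ *deep* if $\mu(a)<\theta_{j+1}$, and *borderline* if $\theta_{j+1}\le\mu(a)<\theta_j$. Let $\beta_a(t)$ count the steps in $(a,t]$ at which $a$ is borderline for the chosen threshold, and put
$$\Psi_t=\sum_{a=0}^t2^{\beta_a(t)}(15/16)^{t-a}.$$
The thirty possible borderline sets are disjoint. Choose $j$ so that its borderline set carries at most $1/30$ of the weight in $\Psi_{t-1}$. Then $\Psi_t\le\frac{31}{32}\Psi_{t-1}+1$. Hence $\Psi_t\le32$ for all $t$, and
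$$\beta_a(b)\le5+(b-a)/10.\tag{4.3}$$

If no index is deep, set $F_t=F_{t-1}$; then (4.1) holds. Otherwise let $a_1$ be the last deep index, and let $r$ be the first index with $\mu(r)\ge\theta_j$. We add two vectors.

*The first vector.* Take $\xi\in W_{a_1}$ with $\|G_t^*\xi\|<\theta_{j+1}\|B_t^*\xi\|$, and let $u$ be its component orthogonal to $W_r$. Since $\xi-u\in W_r$,
$$\theta_j(\|B_t^*\xi\|-\|u\|)\le\|G_t^*\xi\|+\|u\|.$$
Consequently,
$$\|u\|\ge\tfrac12(e^{100h}-1)\|G_t^*\xi\|\ge e^{50h}\|G_t^*\xi\|.\tag{4.4}$$

*The second vector.* Consider the Hermitian form $H(\zeta)=\|G_t^*\zeta\|^2-\theta^2\|B_t^*\zeta\|^2$ on $W_0$. By (4.1) at step $t-1$ and triangularity, it is nonnegative on $W_0\cap b_t^\perp$. It therefore has at most one negative eigenvalue. It is positive definite on the proper subspace $W_r$, because $\theta_j>\theta$ and $G_t$ is invertible.

Extend an $H$-orthogonal basis of $W_r$ to one of $W_0$. Delete the basis vector on which $H$ is negative, or any added vector if there is none. This gives a hyperplane of $W_0$ that contains $W_r$ and on which $H\ge0$. Let $u'\in W_0$ be its Euclidean normal.

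Set $F_t=F_{t-1}+\operatorname{span}\{u,u'\}$. Then (4.1) holds. Both $u$ and $u'$ lie in $V_t\ominus W_r=F_{t-1}+V_r$. Modulo $F_{t-1}$, they can thus be replaced by two vectors in $V_r$. These are our two jobs, each with interval $[r,t]$.

*Counting deep steps.* Fix $a$. At any stage from the end of step $a$ onward, let $F$ be the current subspace, let $D$ be the compression of $G_tG_t^*$ to $V_t\ominus(F+V_a)$, and put $\Phi_a=-\log\det D$. Initially $\Phi_a=0$. Always $\Phi_a\ge0$, since $0\prec D\preceq I$.

Advancing from $t-1$ to $t$ multiplies $\det D$ by $|\det G_{tt}|^2$, so it increases $\Phi_a$ by at most $2h$. Restricting to a hyperplane with unit normal $v$ multiplies $\det D$ by $v^*D^{-1}v\ge1$, so enlarging $F$ never increases $\Phi_a$.

If $a$ is deep, then $\xi,u\in W_a$. For $v=u/\|u\|$, the Cauchy–Schwarz inequality and (4.4) give
$$v^*D^{-1}v\ge\frac{|v^*\xi|^2}{\xi^*D\xi}=\frac{\|u\|^2}{\|G_t^*\xi\|^2}\ge e^{100h}.$$
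Thus adding $u$ lowers $\Phi_a$ by at least $100h$. It follows that $a$ is deep at no more than $(b-a)/50$ steps in $(a,b]$.

*Scheduling.* A job whose interval lies in $(a,b]$ has $r>a$, so it comes from a step at which $a$ is deep or borderline. If $b-a\le100$, there are no such jobs, by (4.2). Otherwise (4.3) bounds their number by
$$2\Big(5+\frac{b-a}{10}+\frac{b-a}{50}\Big)\le\frac{b-a-1}2,$$
which is at most the number of even integers in $(a,b]$. Every union of intervals is a disjoint union of intervals, so Hall's condition holds. Hence the jobs can be assigned to distinct even times within their intervals.

Put the vector assigned to time $2p$ in column $p$, using zero if there is none. Apply Gram–Schmidt in this order, replacing dependent columns by zero, and call the result $B'$. Then $\|B'\|\le1$ and $F_{2p}\subset\operatorname{range}B'_p\subset V_{2p}$.

For $\xi\in V_{2p}$, let $\xi'$ be its component orthogonal to that range, so that $\|\xi-\xi'\|=\|B_p'^*\xi\|$. The original control and (4.1) give
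$$\eta\|\xi'\|\le\frac2\theta\|G_{2p}^*\xi'\|\le\frac2\theta\big(\|G_{2p}^*\xi\|+\|B_p'^*\xi\|\big).$$
Thus $B'$ is an $(\eta\theta/3)$-control. □

**Proposition 4.2.** *Let $G$ be an upper triangular contraction of order $N$ with $|g_{kk}|\ge e^{-h}$, where $h\ge1$, and let $w$ be a power of two. For $t\ge1$ with $(t+1)w\le N$, there are vectors $b_t$, supported on the first $tw$ coordinates, such that $\|[b_1,b_2,\dots]\|\le1$ and*
$$\|\xi^*G_{[p]}\|+\Big(\sum_{(t+1)w\le p}|\xi^*b_t|^2\Big)^{1/2}\ge e^{-4000wh}\|\xi\|\tag{4.5}$$
*for all $p\le N$ and $\xi\in\mathbb C^p$. Here $G_{[p]}$ is the leading submatrix of order $p$.*

*Proof.* Append an identity block so that $w$ divides the order. For blocks of size one, $I$ is a $1$-control. Apply Lemma 4.1 successively with $h,2h,\dots,wh/2$. This gives an $\eta$-control for blocks of size $w$, with $\eta\ge e^{-3102wh}$. Take the required $b_t$ from its columns.

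Let $\rho$ be the left side of (4.5), and put $t=\max\{0,\lfloor p/w\rfloor-1\}$. Split $\xi=(\xi_1,\xi_2)$ after coordinate $tw$. The control gives $\|\xi_1\|\le\rho/\eta$. The trailing diagonal block has order less than $2w$, so $\|\xi_2\|\le e^{2wh}(\rho+\|\xi_1\|)$. Hence $\|\xi\|\le3e^{2wh}\rho/\eta$, which implies (4.5). □

## 5 Solve the relaxed problem

Write $\mathcal I$ and $\mathcal J$ for the sets of ordinary and spare blocks. Let $\Gamma=(\Gamma_{ij})_{i\in\mathcal I,j\in\mathcal J}$ vanish unless $i<j$. The generators
$$x_i=x_i^0+\sum_{j\in\mathcal J}\Gamma_{ij}x_j^0$$
give
$$R=M_{\mathcal I,:}+\widehat\Gamma M_{\mathcal J,:}.\tag{5.1}$$
Here the entry of $\widehat\Gamma$ in row $(i,l)$ and column $(j,l')$ is $\Gamma_{ij}$ if $l=l'$, and zero otherwise. The formula holds because spare blocks have the maximal size $d+1$. Note that $\|\widehat\Gamma\|\le\|\Gamma\|$.

We need evenly distributed spare blocks on which $M$ is well conditioned. They come from the following known consequence of the solution of the Kadison–Singer problem; see Bownik and Londner [4] for selections of this kind.

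**Lemma 5.1.** *Let $H$ be a Hermitian contraction with zero diagonal. From disjoint groups of $r$ indices, one can select one index per group so that the selected principal submatrix has largest eigenvalue at most $5/\sqrt r$.*

*Proof.* Marcus, Spielman and Srivastava [9, Theorem 1.4] prove the following. If independent, finitely supported random vectors satisfy $\sum\mathbb Ev_kv_k^*=I$ and $\mathbb E\|v_k\|^2\le\epsilon$, then some outcome has $\|\sum v_kv_k^*\|\le(1+\sqrt\epsilon)^2$. Adding short deterministic vectors extends this to $\sum\mathbb Ev_kv_k^*\preceq I$.

Write $I+H$ as the Gram matrix of unit vectors $u_i$, so that $\sum u_iu_i^*\preceq2I$. Let $v_k=\sqrt{r/2}\,u_i$, with $i$ uniform in group $k$. Some selected Gram matrix then has norm at most $(1+\sqrt{2/r})^2\le1+5/\sqrt r$. □

*Proof of Theorem 1.1(a).* Remove the block diagonal from $M_{\mathcal J\mathcal J}$, and sort its rows and columns by their places within the blocks. This gives $(d+1)^2$ matrices of order $q$, each with zero diagonal and norm at most $2^{d+2}$. Their Hermitian real and imaginary parts, with both signs, are $k_0=4(d+1)^2$ Hermitian matrices.

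Divide $\mathcal J$ into consecutive groups of $r^{k_0}$ blocks, ignoring the remainder. Apply Lemma 5.1 to the $k_0$ matrices in turn, after scaling, each time keeping one of every $r$ surviving blocks. Passing to a principal submatrix does not increase the largest eigenvalue. We obtain a set $\Sigma$ with one block from each full group, such that the off-diagonal block part of $M_{\Sigma\Sigma}$ has norm at most $c/\sqrt r$. For a suitable $r\le\Delta^c$, (2.3) and the Neumann series give
$$\|M_{\Sigma\Sigma}^{-1}\|\le\Delta^c.$$
If $\Sigma$ is empty, terms involving it below are omitted.

Number the ordinary positions consecutively. Each segment contains at most $(d+1)n/q$ of them. Hence there is a power of two $w\le\Delta^cn/q$ such that, for $t\ge1$, at least $d+1$ blocks of $\Sigma$ lie between ordinary positions $tw$ and $(t+1)w$ whenever both positions exist. Denote $d+1$ of these blocks by $j(t,0),\dots,j(t,d)$.

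The Schur complement
$$G^0=M_{\mathcal I\mathcal I}-M_{\mathcal I\Sigma}M_{\Sigma\Sigma}^{-1}M_{\Sigma\mathcal I}$$
is block upper triangular, with diagonal blocks $M_{ii}$ and norm at most $\Delta^c$. Divide it by this bound, and multiply on the right by a block diagonal unitary matrix to make it upper triangular. Proposition 4.2 applies with $h\le c\log\Delta$. Let $b_t$ be the resulting vectors, and put $\eta=e^{-4000wh}$.

Let $\Gamma_{i,j(t,l)}$ be the $(i,l)$ entry of $b_t$, or zero if $l\ge d_i$. Set all other entries of $\Gamma$ to zero. The support of $b_t$ ensures that $\Gamma_{ij}=0$ unless $i<j$. Moreover $\|\Gamma\|\le\sqrt{d+1}$, and $b_t$ is the sum of the columns $(j(t,l),l)$ of $\widehat\Gamma$, for $0\le l\le d$. Thus (4.5) implies
$$\eta\|\xi\|\le\|\xi^*G^0_{(k)}\|+\sqrt{d+1}\,\|\xi^*\widehat\Gamma_{(k)}\|\tag{5.2}$$
for every section $k$.

Now use $\tau\Gamma$ in (5.1), where $\tau\ge1$. Fix $k$ and restrict every matrix to the first $k$ blocks. This restriction commutes with products and inverses of block upper triangular matrices. Let $u$ and $v$ be the parts of the row $\xi^*R_{(k)}$ in the columns of $\mathcal I$ and $\Sigma$. From (5.1),
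$$\xi^*G^0=u-vM_{\Sigma\Sigma}^{-1}M_{\Sigma\mathcal I},\qquad\tau\xi^*\widehat\Gamma_{:,\Sigma}=(v-\xi^*M_{\mathcal I\Sigma})M_{\Sigma\Sigma}^{-1}.$$
Substitution in (5.2) gives, with $K_0=\Delta^c$,
$$\eta\|\xi\|\le K_0\big(\|\xi^*R_{(k)}\|+\|\xi\|/\tau\big).$$

Take $\tau=2K_0/\eta$. Then $\|\xi^*R_{(k)}\|\ge\|\xi\|/\tau$ and $\|R\|\le c\tau$. Hence (3.1) holds with
$$\log K\le cw\log\Delta\le\Delta^cn/q.$$
Proposition 3.3 and (2.1) complete the proof. □

The next construction avoids the selection theorem. Its analysis follows the harmonic-sum argument used in Wilkinson's bound for complete pivoting [15] and in the cup game of Dietz and Sleator [5].

*Proof of Theorem 1.1(b).* We choose the columns $\gamma$ of $\Gamma$ in order, each of norm at most $q^{-1/2}$. Then $\|\Gamma\|\le1$ and $\|R\|\le\nu:=2^{d+2}$. The column for a spare block $j$ does not affect earlier sections. For the first spare block it is zero.

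At a later spare block $j$, formula (5.1) gives
$$R_{(j)}=[\,R_{(j-1)},\ Z+\widehat\gamma M_{jj}\,],$$
where $Z$ is already known. Let $\xi$ be a unit left singular vector of $R_{(j-1)}$ for its smallest singular value. Among the subvectors $\xi^{(l)}=(\xi_{i,l})_i$, padded with zeros, take one of largest norm. The pivoting rule is
$$\gamma=\pm q^{-1/2}\xi^{(l)},$$
with the sign that maximizes $\|\xi^*(Z+\widehat\gamma M_{jj})\|$. This maximum is at least $\|\xi^*\widehat\gamma M_{jj}\|$, and $\|\xi^{(l)}\|^2\ge1/(d+1)$. Hence for some unit $v$, the vector $g=(Z+\widehat\gamma M_{jj})v/\nu$ satisfies
$$\|g\|\le1,\qquad|\xi^*g|\ge\theta:=q^{-1/2}\Delta^{-c}.$$

For $0\prec D\preceq I$, let $L_r(D)$ be the sum of the $r$ largest eigenvalues of $-\log D$, with the list padded by zeros. We use the following fact. Suppose that $I\succeq D'\succeq EDE^*$, $\operatorname{rank}(E-I)\le p$, and $\|E^{-1}\|\le\mu$ with $\mu\ge1$. Then
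$$L_r(D')\le L_r(D)+2p\log\mu.\tag{5.3}$$
Indeed, we may assume that $r$ is at most the order of $D$. Then $e^{L_r(D)}=\|\wedge^rD^{-1}\|$, and at most $p$ singular values of $E^{-1}$ exceed one.

Put $D_k=R_{(k)}R_{(k)}^*/\nu^2$. It is positive definite, because the ordinary columns of $R_{(k)}$ form an invertible block triangular matrix. At an ordinary block,
$$\frac{R_{(k)}}\nu=\begin{bmatrix}I&*\\0&M_{kk}/\nu\end{bmatrix}\begin{bmatrix}R_{(k-1)}/\nu&0\\0&I\end{bmatrix},$$
where the starred block is a contraction. By (2.3) and (5.3), each $L_r$ increases by at most $c\log\Delta$.

At a spare block, put $E=I+(g-\xi)\xi^*$ and $\widetilde D=(I-\xi\xi^*)D_{j-1}+\xi\xi^*$. Then
$$D_j\succeq D_{j-1}+gg^*\succeq E\widetilde DE^*,\qquad\|E^{-1}\|\le3/\theta.$$
The matrix $\widetilde D$ is $D_{j-1}$ with its smallest eigenvalue replaced by one. Therefore
$$L_r(D_j)\le\frac r{r+1}L_{r+1}(D_{j-1})+2\log(3/\theta).$$

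Let $\Lambda_r(t)$ be the maximum of $L_r(D_k)$ over segment $t$, with $\Lambda_r(0)=0$. We have shown that
$$\frac{\Lambda_r(t)}r\le\frac{\Lambda_{r+1}(t-1)}{r+1}+\frac Hr,\qquad H=c\Big(\frac nq\log\Delta+\log q\Big).$$
Iteration gives $\Lambda_1(t)\le H(1+\log q)$. Thus (3.1) holds with $\log K\le cH(1+\log q)$. Proposition 3.3 and (2.1) give the result. □

Given a Schur form, this construction and that of Section 3 use polynomially many arithmetic operations and singular value decompositions, in exact arithmetic.

*Proof of Corollary 1.2.* Every $E$ with $\|E\|\le\varepsilon$ gives $\|C_{P+E}\|\le\sqrt2+\varepsilon<2$.

Suppose first that $n\ge5$. Take $E=\varepsilon\operatorname{diag}(\omega_i)$, with the $\omega_i$ independent and uniform in the unit disc. For fixed $z$, the $i$th pivot of $P(z)+E$ is $\varepsilon\omega_i$ plus a function of the earlier variables. Since $\mathbb E|\omega_i+\zeta|^{-1}\le2$ for every $\zeta$,
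$$\mathbb E|\det(P(z)+E)|^{-1}\le(2/\varepsilon)^n.$$

For $\delta\le1/3$, take a $\delta$-net of $\{|z|\le2\}$ with at most $25\delta^{-2}$ points. If some disc of radius $\delta$ contains more than $n/2$ eigenvalues, then $|\det(P(z)+E)|\le(3\delta)^{n/2}4^{dn}$ at some net point. By Markov's inequality, this has probability at most
$$25\delta^{-2}\big(2\cdot4^d\sqrt{3\delta}/\varepsilon\big)^n.$$
For a sufficiently small $\delta=\delta(d,\varepsilon)$, this is less than one for all $n\ge5$. Apply Theorem 1.1(a) with $s=\lceil n/2\rceil$.

Now let $n\le4$. The discriminant of $\det(P(\lambda)+E)$ is a nonzero polynomial in the diagonal entries of $E$, as is seen from $E=t\operatorname{diag}(1,\dots,n)$ with $t\to\infty$. Hence some admissible $E$ makes all eigenvalues simple. The same $E$ gives a uniform eigenvalue gap in a neighborhood of $P$. By compactness, a gap depending only on $d$ and $\varepsilon$ can be achieved for every $P$. Apply Theorem 1.1(a) with $s=0$. □

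## 6 Construct the worst case

*Proof of Theorem 1.1(c).* Put $\rho=2d\delta\le1/2$ and $N=(d-1)n+s$. With $e_i$ the columns of $I_n$, define
$$P(\lambda)=\lambda^dI-\lambda\sum_{i=1}^{n-s}e_ie_{i+1}^{\mathrm T}-\sum_{i=n-s+1}^{n-1}e_ie_{i+1}^{\mathrm T}-\rho^Ne_ne_1^{\mathrm T}.$$
Then $\|C_P\|\le\sqrt2$.

Let $f_{i,l}$ be the coordinate row for position $i$ in companion block $l$, where $0\le l<d$. The rows $f_{i+1,0}-f_{i,d-1}$, for $1\le i\le n-s$, are annihilated by $C_P$. The $N$ coordinate rows other than these $f_{i+1,0}$ are permuted cyclically by $C_P$, with one weight equal to $\rho^N$ and all others equal to one. Consequently $C_P$ is similar to
$$0_{n-s}\oplus Z,$$
where $Z$ is this weighted cyclic shift. Up to a permutation, the similarity is $I-E$ with $E^2=0$ and $\|E\|=1$. Its condition number is therefore at most $4$.

The eigenvalues of $Z$ are $N\le dn$ equally spaced points on the circle of radius $\rho$. An open disc of radius $\delta$ meets this circle in an open arc of angle at most $2\arcsin(\delta/\rho)\le\pi/(2d)$. It thus contains at most $\lceil n/4\rceil\le n-s$ of them. It cannot contain both one of them and zero. Hence $P$ is $(\delta,s)$-spread.

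Suppose that $SC_PS^{-1}=C_T$ with $T$ upper triangular. Zero has algebraic and geometric multiplicity $n-s$. The nullity of a triangular matrix is at most its number of zero diagonal entries. Thus exactly $n-s$ diagonal entries of $T$ vanish at zero, each simply. Some $m\ge(n-s)/(s+1)$ of them are consecutive.

Let $T'$ be the corresponding principal submatrix. Then $C_{T'}$ is the operator induced by $C_T$ on a quotient of two invariant coordinate subspaces. It contains an identity submatrix of order $p=(d-1)m$, so its $p$th largest singular value is at least one.

Transport these two subspaces to $0\oplus Z$. The induced similarity between the quotients has condition number at most $4\kappa_2(S)$. Since the summands have disjoint spectra, every invariant subspace splits along them. The operator on the new quotient is therefore $0_m\oplus Z'$, where $Z'$ has order $p$ and is induced by $Z$ on a quotient of invariant subspaces.

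The matrix $Z$ is a contraction with at most one singular value different from one. This property passes to adjoints and to restrictions to invariant subspaces, and hence to $Z'$. Thus
$$\sigma_p(0_m\oplus Z')=|\det Z'|=\rho^p.$$
It follows that $1\le4\kappa_2(S)\rho^{(d-1)m}$, which proves the claim. □

**Example 6.1.** Let $J$ be the nilpotent upper Jordan block of order $n\ge2$, and let
$$Q(\lambda)=\lambda^2I-\lambda J-2^{-(n+1)}e_ne_1^{\mathrm T}.$$
Every companion similarity that triangularizes $Q$ has condition number at least $2^{(n-5)/2}$. No ordering of the eigenvalues and no optimization of the individual deflation steps can avoid this growth.

## 7 Concluding remarks

For normalized polynomials of fixed degree and a fixed small radius $\delta$, the ratio $n/(s+1)$ determines the order of the logarithm of the worst-case condition number of triangularization. When this ratio is bounded, Schur's theorem holds with a uniformly conditioned similarity in place of a unitary one. The proofs of the upper bounds never use the companion structure of the input. They apply to every matrix of order $dn$ and norm at most $2$ that satisfies the same spectral condition.

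The results have three limitations. The constant in Theorem 1.1(a) is very large, and we have not determined whether the dependence on $\delta$ can be reduced to $\kappa_\triangle(P)\le(2/\delta)^{cn/(s+1)}$, the form of the lower bound. Our transformations are complex and do not preserve symmetry. Finally, we have bounded the conditioning of the exact transformation; a rounding error analysis of the pivoting construction remains to be done.

## References

[1] L. M. Anguas, F. M. Dopico, R. Hollister, and D. S. Mackey. Quasi-triangularization of matrix polynomials over arbitrary fields. arXiv:2112.08229, 2021.

[2] W. Arveson. Interpolation problems in nest algebras. *J. Funct. Anal.*, 20:208–233, 1975.

[3] J. Banks, A. Kulkarni, S. Mukherjee, and N. Srivastava. Gaussian regularization of the pseudospectrum and Davies' conjecture. *Comm. Pure Appl. Math.*, 74:2114–2131, 2021.

[4] M. Bownik and I. Londner. On syndetic Riesz sequences. *Israel J. Math.*, 233:113–131, 2019.

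[5] P. Dietz and D. Sleator. Two algorithms for maintaining order in a list. In *Proc. 19th ACM Symposium on Theory of Computing*, 365–372, 1987.

[6] I. Gohberg, P. Lancaster, and L. Rodman. *Matrix Polynomials*. Academic Press, 1982.

[7] H. A. Kierstead, A. V. Kostochka, M. Mydlarz, and E. Szemerédi. A fast algorithm for equitable coloring. *Combinatorica*, 30:217–224, 2010.

[8] X. Liang. Note on finding an optimal deflation for quadratic matrix polynomials. *CSIAM Trans. Appl. Math.*, 2:336–356, 2021.

[9] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.*, 182:327–350, 2015.

[10] Y. Nakatsukasa, L. Taslaman, F. Tisseur, and I. Zaballa. Reduction of matrix polynomials to simpler forms. *SIAM J. Matrix Anal. Appl.*, 39:148–177, 2018.

[11] S. Parrott. On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. *J. Funct. Anal.*, 30:311–328, 1978.

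[12] L. Taslaman, F. Tisseur, and I. Zaballa. Triangularizing matrix polynomials. *Linear Algebra Appl.*, 439:1679–1699, 2013.

[13] F. Tisseur, S. D. Garvey, and C. Munro. Deflating quadratic matrix polynomials with structure preserving transformations. *Linear Algebra Appl.*, 435:464–479, 2011.

[14] F. Tisseur and I. Zaballa. Triangularizing quadratic matrix polynomials. *SIAM J. Matrix Anal. Appl.*, 34:312–337, 2013.

[15] J. H. Wilkinson. Error analysis of direct methods of matrix inversion. *J. ACM*, 8:281–330, 1961.
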